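# Clustering with Lower Bounds in the Plane: No Factor below Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the LowerBoundedCenter (LBC) problem, also called $r$-gather, a point set has to be split into clusters of at least $\lambda$ points each. Every cluster is served by a center chosen among the input points, and the largest distance from a point to its center is to be minimized. We prove that, for every fixed $\lambda\ge 4$, approximating LBC in the Euclidean plane within any constant factor below $2$ is NP-hard. This replaces the factor $\sqrt{13}/2\approx1.80$ of Ene, Har-Peled and Raichel by the optimal one. If centers may be placed anywhere in the plane, we prove hardness for any factor below $1.95$, for every fixed $\lambda\ge 21$. The best previous bound for that version was about $1.912$.

## 1 Introduction

Min-max clustering asks for a partition of a point set in which even the worst cluster is small. For several such problems, the best approximation ratio in general metric spaces is exactly $2$. Matching lower bounds are harder to obtain in the plane, since among three points at unit distance from a common point, some two are within distance $\sqrt3$. For $k$-center, for instance, Gonzalez [Gon85] achieves ratio $2$, while the planar lower bound of Feder and Greene [FG88] is about $1.82$.

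**Lower bounded center clustering.** We consider the problem in which the number of clusters is unrestricted, but each must have at least $\lambda$ points. Aggarwal *et al.* [APF+10] introduced it as a model of anonymity. They gave a polynomial time $2$-approximation and showed that it is optimal in general metrics. Ene, Har-Peled and Raichel [EHR13] gave a near linear time $(4+\varepsilon)$-approximation in fixed dimension, and Har-Peled and Raichel [HR15] reduced the running time to expected linear.

The known lower bounds in the plane depend on how a cluster is measured.

- **Radius around an input point.** This is LBC. The main theorem of [EHR13] states hardness of approximation within $\sqrt{13}/2$, and its construction uses $\lambda=4$.
- **Radius of the smallest enclosing disk.** We call this version FreeLBC. The gadgets of [EHR13] are in fact analyzed under this measure, as their disks are not centered at input points. Zeng *et al.* [ZTJ+17] raised the bound to $(\sqrt{35}+\sqrt3)/4\approx1.912$, for $\lambda\ge4$.
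- **Largest pairwise distance.** Here Zeng *et al.* [ZTJ+17] proved hardness for all factors below $2$, when $\lambda\ge5$. See van Dijk *et al.* [DKP+26] for recent extensions to connected clusters in graphs.

The third result does not settle the first two. A set of diameter $D$ can have radius anywhere in $[D/2,D]$ under the first measure, and in $[D/2,D/\sqrt3]$ under the second. A gap of $2$ in the diameter therefore guarantees no gap for LBC, and only $\sqrt3$ for FreeLBC.

### 1.1 Our Results

We improve the theorem of [EHR13] under both radius measures.

| Problem in $\mathbb R^2$ | Previous hardness | This paper | Approximation [APF+10] |
|---|---|---|---|
| LBC | $1.802$ (as stated in [EHR13]) | $\mathbf{2}$ (Theorem 3.1) | $2$ |
| FreeLBC | $1.912$ [ZTJ+17] | $\mathbf{1.95}$ (Theorem 4.1) | $2$ |

Thus the approximation threshold of LBC is exactly $2$ in $\mathbb R^d$, for every $d\geq 2$.

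Both reductions follow [FG88, EHR13, ZTJ+17] in turning the edges of a planar graph into wires of points. For LBC, a variable needs either one large or two small contributions, an idea familiar from graph balancing [EKS14]. The new ingredient is a *valve*, which limits the number of points that a wire can deliver. For FreeLBC, the new ingredient is a gadget that replaces the earlier splitters. Its weight suffices for only two clusters, while nine of its sites form an odd cycle of distant pairs.

**Paper organization.** Section 2 defines the problems and fixes a layout. Section 3 treats LBC, and Section 4 treats FreeLBC. Section 5 lists what remains open.

## 2 The Setting

As in [EHR13], several input points may share a location. Such a location is a ***site***, and its ***weight*** is the number of points on it. The points of a site may be divided among different clusters. A cluster ***meets*** a site if it contains at least one of its points.

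**Problem 2.1 (LBC and FreeLBC).** Given a finite multiset $P\subset\mathbb R^2$ and an integer $\lambda$, a ***clustering*** is a partition of $P$ into clusters of at least $\lambda$ points, with a center for each cluster. Its ***price*** is the largest distance from a point to the center of its cluster. The task is to minimize the price. In LBC the centers must be points of $P$, and in FreeLBC they are arbitrary.

It does not matter whether an LBC center is required to belong to its own cluster. The clusterings we build have this property, and our lower bounds do not assume it. Moving every point by at most $\eta$ changes the optimal price by at most $2\eta$. Hence both inapproximability results also hold for sets of distinct points.

**Problem 2.2 (Restricted planar SAT).** The input is a CNF formula $\phi$ whose variable–clause incidence graph is planar. Each clause has two or three literals. Each variable occurs in exactly three clauses, twice positively and once negatively. Decide whether $\phi$ is satisfiable.

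This problem is NP-complete, by Dahlhaus *et al.* [DJP+94] (after negating variables where necessary). An edge of the incidence graph is ***positive*** or ***negative*** according to its literal. Under a truth assignment, it is ***true*** or ***false*** according to the value of that literal. We always traverse an edge from its clause to its variable.

**Lemma 2.3.** *For any fixed positive integer $M$, one can compute in polynomial time a planar drawing of the incidence graph, of polynomial total length, with the following properties.*

1. *Edges consist of horizontal and vertical segments, and all vertices and bends lie in $(M\mathbb Z)^2$.*
2. *At every variable, the negative edge is attached on the west side, and the positive edges on the north and south sides.*
3. *Every edge has a segment that is traversed eastward.*

*Proof.* A planar graph of maximum degree at most four has a planar orthogonal drawing on a grid of polynomial size, computable in polynomial time [Val81]. We modify it in a constant number of rounds, scaling by a constant before each round to make room.

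At a variable, one of the four sides is unused. An edge attached to a side next to the unused one can be rerouted, close to the vertex, to attach to the unused side. A constant number of such moves brings the three edges to any three sides consistent with their cyclic order. The two positive edges are interchangeable, so this gives (2).

For (3), replace a short piece of a segment by the other three sides of a small square. On a vertical segment this creates an eastward segment. On a horizontal segment it creates vertical ones, and we repeat the step on one of them. Finally, scale by $M$. ∎

In this drawing, two segments with no common endpoint are at $\ell_\infty$-distance at least $M$.

## 3 Hardness of Approximation of LBC

**Theorem 3.1.** *Fix $\lambda\ge4$. For instances of LBC with all points in $\mathbb Z^2$, it is NP-hard to distinguish optimal price at most $1$ from optimal price at least $2$. Hence, unless $\mathrm P=\mathrm{NP}$, LBC in the plane has no polynomial time $(2-\varepsilon)$-approximation, for any $\varepsilon>0$.*

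### 3.1 The Gadgets

**Idea.** Along each edge we place heavy sites, too far apart to share a cluster. Each lacks a few points and has to collect them from the light sites on its two sides. If a clause takes a point from an edge, the shortage travels along that edge to the variable. The variable can tolerate a shortage on its negative edge or on its positive edges, but not on both kinds.

**Layout.** Apply Lemma 2.3 with $M=30$. Choose one eastward segment on each edge, and call it ***special***. Translate all variable vertices by $(-1,0)$, together with the part of each edge that follows its special segment. This shortens each special segment by one. All other segment lengths remain multiples of $30$, and segments with no common endpoint remain at $\ell_\infty$-distance at least $29$.

Every integer point of the resulting drawing is a site. Cut each non-special segment into pieces of length $3$. Cut each special segment into three pieces of length $3$, then one of length $8$, and then pieces of length $3$, of which there are at least four. The endpoints of the pieces are the ***posts***. The sites in the interior of a piece form a ***link***. All vertices and bends are posts.

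On a given edge, denote the posts by $u_0,\dots,u_m$, where $u_0$ is the clause and $u_m$ is the variable. Link $i$ lies between $u_{i-1}$ and $u_i$.

**Clauses, wires and variables.** A clause post has weight $\lambda-1$. With the exceptions below, all other posts have weight $\lambda-2$, and the two sites of a link have weight $1$ each. The ***demand*** of a post is $\lambda$ minus its weight.

**Valve.** The link in the piece of length $8$ is the ***valve*** of the edge. Its sites $v_1,\dots,v_7$ have weights
$$1,\quad \lambda-2,\quad 1,\quad 1,\quad 1,\quad \lambda-2,\quad 1,$$
which add up to $2\lambda+1$. We denote the index of this link by $k$, so $4\le k\le m-4$.

**End of a negative edge.** On a negative edge, the post $u_{m-1}$ has weight $\lambda-3$. Each of the links $m-1$ and $m$ has weights $1,2$, in this order. With posts boxed, the edge ends in the collinear pattern
$$\cdots\ \boxed{\lambda-2}\ \ 1\ \ 1\ \ \boxed{\lambda-2}\ \ 1\ \ 2\ \ \boxed{\lambda-3}\ \ 1\ \ 2\ \ \boxed{\lambda-2}.$$

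All weights are positive, and the instance can be computed in polynomial time.

### 3.2 Analysis

**Lemma 3.2.** *If $\phi$ is satisfiable, then there is a clustering of price at most $1$.*

*Proof.* Fix a satisfying assignment. No site will be divided. On a true edge, we cluster as follows.

- The first site of link $1$ joins the clause post.
- Each of $u_1,\dots,u_{k-1}$ forms a cluster with its two adjacent sites.
- The sets $\{v_2,v_3,v_4\}$ and $\{v_5,v_6,v_7\}$ are clusters.
- Each of $u_k,\dots,u_{m-1}$ forms a cluster with the whole link that follows it.

On a false edge, we cluster as follows.

- Each of $u_1,\dots,u_{k-1}$ forms a cluster with the whole link that precedes it.
- The sets $\{v_1,v_2,v_3\}$ and $\{v_4,v_5,v_6\}$ are clusters.
- Each of $u_k,\dots,u_{m-1}$ forms a cluster with its two adjacent sites.
- The last site of link $m$ joins the variable post.

Every site is used exactly once, and every cluster contains a site within distance $1$ of all its points. The clusters in the interior of an edge have weight at least $\lambda$. In particular, the post of weight $\lambda-3$ receives three points in both cases.

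A clause post receives at least one point, since it has a true edge. The post of a true variable receives two points from its negative edge. The post of a false variable receives one point from each positive edge. So these clusters also have weight at least $\lambda$. ∎

For the converse, fix a clustering of price less than $2$. All sites are integer points, so every cluster lies in the $3\times3$ block of integer points around its center, which is a site. In particular, any two points of a cluster are at $\ell_\infty$-distance at most $2$.

For each post $u$, choose a cluster $K(u)$ that meets it. Every other site within $\ell_\infty$-distance $2$ of $u$ belongs to a link incident to $u$. Therefore the clusters $K(u)$ are distinct, and the number of points that $K(u)$ takes from the links incident to $u$ is at least the demand of $u$.

On a given edge, let $a_i$ be the number of points of link $i$ in $K(u_{i-1})$, and let $b_i$ be the number in $K(u_i)$. Call the edge ***active*** if $a_1\ge1$. A clause post has demand $1$, so every clause has an active edge.

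**Lemma 3.3.** *At the valve, $a_k+b_k\le1$.*

*Proof.* A cluster containing both $v_3$ and $v_5$ would be centered at $v_4$. It would then have at most $3<\lambda$ points. So $v_3$ and $v_5$ belong to different clusters. All sites within $\ell_\infty$-distance $2$ of $v_3$ or $v_5$ are in the valve, so these two clusters lie inside the valve and meet no post. They use at least $2\lambda$ of its $2\lambda+1$ points. ∎

**Lemma 3.4.** *Every positive edge has $b_m\le1$. Every active edge has $b_m=0$.*

*Proof.* If link $i$ has total weight $2$, then $a_i+b_i\le2$. If an interior post $u_i$ has demand $2$, then $b_i+a_{i+1}\ge2$. Combining these inequalities gives
$$a_1\le a_2\le\dots\le a_k \qquad\text{and}\qquad b_k\ge b_{k+1}\ge\dots\ge b_{m'},$$
where $m'=m$ on a positive edge and $m'=m-2$ on a negative edge. By Lemma 3.3, $b_{m'}\le1-a_1$. This proves both claims for positive edges.

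Now consider an active negative edge. We have $b_{m-2}=0$, so $a_{m-1}\ge2$. Link $m-1$ has weight $3$, so $b_{m-1}\le1$. The post $u_{m-1}$ has demand $3$, so $a_m\ge2$.

Thus $K(u_{m-1})$ meets the second site of link $m$. Since it also meets $u_{m-1}$, its center is the first site of that link. The block around this center contains just three sites, of total weight $(\lambda-3)+1+2=\lambda$. So $K(u_{m-1})$ contains all of link $m$, and $b_m=0$. ∎

*Proof of Theorem 3.1.* By Lemma 3.2, it remains to show that a clustering of price less than $2$ yields a satisfying assignment. Suppose that the negative edge and a positive edge of some variable are both active. By Lemma 3.4, the cluster chosen for the variable post takes no point from these two edges, and at most one from the third. This is impossible, since the demand is $2$.

Set a variable to false exactly when its negative edge is active. Then every active edge is true. Every clause has an active edge, so $\phi$ is satisfied. ∎

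**Remark 3.5.** The proof uses only that axis-parallel unit steps have length $1$, and that the norm dominates $\ell_\infty$. So Theorem 3.1 holds in every $\ell_p$ norm, $1\le p\le\infty$.

## 4 Hardness of Approximation of FreeLBC

**Theorem 4.1.** *Fix $\lambda\ge21$. For FreeLBC in the Euclidean plane, it is NP-hard to distinguish optimal price at most $100$ from optimal price at least $195$. Hence, unless $\mathrm P=\mathrm{NP}$, there is no polynomial time $(1.95-\varepsilon)$-approximation, for any $\varepsilon>0$.*

Call two sites ***far*** if their distance is at least $390$. In a clustering of price less than $195$, no cluster meets two far sites.

### 4.1 The Gadgets

**Idea.** The core of the variable gadget lies in three nearly touching disks of radius $100$, and has $2\lambda+3$ points. Conflicting signals force two clusters to lie inside the core. Together these can omit only three of its points, which forces them to meet nine particular sites. The nine sites form an odd cycle of far pairs, so two clusters cannot do this.

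**Variable gadget.** The sites are listed below. Each site with index $1$ has a mirror image in the $x$-axis, with index $2$ and the same weight.

| Core site | Position | Weight | Other site | Position | Weight |
|---|---|---|---|---|---|
| $p$ | $(-100,0)$ | $1$ | $r_0$ | $(-290,0)$ | $\lambda-1$ |
| $p_1$ | $(-95,-31)$ | $1$ | $s_0$ | $(-490,0)$ | $1$ |
| $c_1$ | $(86,51)$ | $\lambda-12$ | $r_1$ | $(247,334)$ | $\lambda-1$ |
| $z_1$ | $(266,136)$ | $4$ | $s_1$ | $(247,534)$ | $1$ |
| $q_1$ | $(232,182)$ | $4$ | | | |
| $t_1$ | $(153,200)$ | $4$ | | | |

The ***core*** consists of $p$ and of $p_i,c_i,z_i,q_i,t_i$ for $i=1,2$. Its weight is $2\lambda+3$. The sites $s_0,s_1,s_2$ are the ***terminals***.

**Wires and clauses.** Apply Lemma 2.3 with $M=10^6$. At each variable, place a translate of the gadget so that the point $(247,0)$ falls on the variable vertex. Then $s_0$ lies on the negative edge, and $s_1,s_2$ lie on the positive edges. Erase the part of each edge beyond its terminal.

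Every remaining segment has integer length greater than $399\cdot400$, so it can be cut into pieces of length $399$ or $400$. The endpoints of the pieces are the ***joints***. A clause vertex is a joint of weight $3$, and all other joints have weight $1$. At the midpoint of each piece, place a site of weight $\lambda-1$. An edge thus carries the sites
$$g_0,\ h_1,\ g_1,\ \dots,\ h_m,\ g_m,$$
where $g_0$ is the clause, $g_m$ is a terminal, and the $h_i$ are the midpoints. The instance can be computed in polynomial time.

**Separation.** The construction has three properties.

- **(S1)** Any two joints are far.
- **(S2)** A joint is far from every midpoint, except those of its own pieces.
- **(S3)** A non-terminal site of a variable gadget is far from every site outside that gadget.

The first two hold because pieces have length at least $399$ and meet at angles of $90^\circ$ or $180^\circ$, while disjoint segments are more than $900$ apart. For (S3), the non-terminal sites lie in the box $[-290,266]\times[-334,334]$. The outside sites on the three adjoining segments have $x\le-689.5$ or $|y|\ge733.5$, and all other sites are much farther away.

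### 4.2 Analysis

**Lemma 4.2.** *If $\phi$ is satisfiable, then there is a clustering of price at most $100$.*

*Proof.* Fix a satisfying assignment. On a false edge use the clusters $\{h_i,g_i\}$, and on a true edge use the clusters $\{g_{i-1},h_i\}$, for $1\le i\le m$. The three points of a clause are divided among its true edges, so that each gets at least one. Each of these clusters has at least $\lambda$ points, on two sites at distance at most $200$.

The terminal $s_i$ of a true edge is not yet covered, and we use the cluster $\{s_i,r_i\}$ for it. These two sites are at distance $200$ and have total weight $\lambda$.

For the remaining points we use the following sets, and the mirror images $A_2,B_2$ of $A_1,B_1$.

| Set | Center | Squared distances to the center | Weight |
|---|---|---|---|
| $A_0=\{r_0,p,p_1,p_2\}$ | $(-190,0)$ | $10000,\ 8100,\ 9986,\ 9986$ | $\lambda+2$ |
| $A_1=\{c_1,z_1,q_1,t_1\}$ | $(172,102)$ | $9997,\ 9992,\ 10000,\ 9965$ | $\lambda$ |
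| $B_0=\{p,p_1,p_2,c_1,c_2\}$ | $(0,0)$ | $10000,\ 9986,\ 9986,\ 9997,\ 9997$ | $2\lambda-21$ |
| $B_1=\{z_1,q_1,t_1,r_1\}$ | $(247,234)$ | $9965,\ 2929,\ 9992,\ 10000$ | $\lambda+11$ |

All of them have radius at most $100$ and, since $\lambda\ge21$, weight at least $\lambda$. The uncovered sites of a true variable are partitioned by $A_0,A_1,A_2$. Those of a false variable are partitioned by $B_0,B_1,B_2$. ∎

**Lemma 4.3.** *In the variable gadget:*

- **(a)** *$s_0$ is far from every other site except $r_0$.*
- **(b)** *Each of $p,p_1,p_2$ is far from each of $r_1,r_2,s_1,s_2$.*
- **(c)** *$z_1$ is far from $s_1,r_2,s_2$. Each of $r_1,s_1$ is far from each of $z_2,r_2,s_2$.*
- **(d)** *Cyclically consecutive sites in the sequence $p,\ z_1,\ p_1,\ q_1,\ t_2,\ t_1,\ q_2,\ p_2,\ z_2$ are far.*

*Proof.* In (a), the $x$-coordinates differ by at least $390$. In (b), the two coordinates differ by at least $342$ and $303$, respectively. In (c), the $y$-coordinates differ by at least $398$. For (d), by symmetry it suffices to compare five numbers with $390^2=152100$:
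$$\begin{aligned}
\|p-z_1\|^2&=366^2+136^2=152452,\\
\|z_1-p_1\|^2&=361^2+167^2=158210,\\
\|p_1-q_1\|^2&=327^2+213^2=152298,\\
\|q_1-t_2\|^2&=79^2+382^2=152165,\\
\|t_2-t_1\|^2&=400^2=160000.
\end{aligned}$$
All five are larger. ∎

Now fix a clustering of price less than $195$. For each joint $g$, choose a cluster $K(g)$ that meets it. By (S1), these clusters are distinct. Call an edge ***active*** if $K(g_0)$ meets its first midpoint $h_1$. A clause joint has only $3<\lambda$ points, so by (S1)–(S3) every clause has an active edge.

**Lemma 4.4.** *The cluster of the terminal of an active edge lies entirely in the variable gadget.*

*Proof.* Suppose that $K(g_{i-1})$ meets $h_i$, as it does for $i=1$. Then $K(g_i)$ has at most $1+(\lambda-2)$ points on the sites $g_i$ and $h_i$, so it meets some other site. If $i<m$, this site is $h_{i+1}$, by (S1)–(S3), and we continue by induction. If $i=m$, it is a non-terminal site of the gadget. The claim then follows from (S3). ∎

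**Lemma 4.5.** *The negative edge and a positive edge of the same variable cannot both be active.*

*Proof.* Suppose they are. By symmetry and Lemma 4.4, we may assume that $K(s_0)$ and $K(s_1)$ lie in the gadget. By Lemma 4.3(a), $K(s_0)$ consists of all $\lambda$ points on $s_0$ and $r_0$. So no other cluster meets these two sites.

Let $X$ be the cluster of $p$, let $Y$ be a cluster meeting $z_1$, and let $Z=K(s_1)$. These clusters are distinct, because $p,z_1,s_1$ are pairwise far. By (S3) and Lemma 4.3(b),(c):

- every cluster meeting $p$, $p_1$ or $p_2$ lies in the core;
- $Y$ lies in the union of the core and $r_1$;
- $Z$ lies in the union of the core, $r_1$ and $s_1$.

Suppose first that $Y$ meets $r_1$. The site $z_2$ is far from $p$, $r_1$ and $s_1$, so none of $X,Y,Z$ meets it. Hence
$$3\lambda\le|X|+|Y|+|Z|\le(2\lambda+3)-4+(\lambda-1)+1=3\lambda-1,$$
a contradiction.

So both $X$ and $Y$ lie in the core, and together they omit at most three of its points. Therefore $X\cup Y$ meets each of the sites $z_1,z_2,q_1,q_2,t_1,t_2$, which have weight $4$. It also contains $p_1$ and $p_2$. Otherwise the cluster of one of these points would be a third cluster inside the core, with at most three points.

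Thus each of the nine sites in Lemma 4.3(d) is met by $X$ or by $Y$. Label each site with one of these clusters that meets it. The cycle is odd, so two consecutive sites get the same label. These sites are far, a contradiction. ∎

*Proof of Theorem 4.1.* Lemma 4.2 handles satisfiable formulas. Conversely, given a clustering of price less than $195$, set a variable to false exactly when its negative edge is active. By Lemma 4.5, every active edge is true. Every clause has an active edge, so $\phi$ is satisfied. ∎

## 5 Conclusions

For LBC, planar geometry allows no better ratio than general metrics do: the factor $2$ is optimal for every fixed $\lambda\ge4$, unless $\mathrm P=\mathrm{NP}$. Our construction does not cover $\lambda=3$, where the valve fails.

For FreeLBC we have not determined the threshold, which now lies between $1.95$ and $2$. For fixed $\lambda\le20$, we do not improve on the bounds of [ZTJ+17]. It would be interesting to know whether free placement of the centers permits some ratio below $2$.
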